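\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\UU}{\mathfrak{U}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Failure of the maximum principle\\ and necessity of a projective co-state arc\\ in state-constrained infinite horizon problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Bolza-type infinite horizon problem with free right end, data smooth in the state, and state constraints. Halkin's maximum principle does not extend to it. We construct a $C^\infty$ autonomous discounted problem on a compact smooth domain, satisfying the inward pointing condition, whose unique optimal process has no nonzero multipliers.

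For one smooth constraint with nonvanishing gradient, we then prove a form of the maximum principle that needs neither controllability nor assumptions at infinity. Its co-state arc is normalized at every instant and may restart at certain times of contact with the boundary. For a weakly uniformly overtaking optimal process, this arc is a pointwise limit of normalized co-state arcs of shortened problems. The classical form can fail only if restarts occur at arbitrarily large times. It holds for one such constraint in dimension one, and for finitely many constraints in any dimension under a pointwise \emph{outward} pointing condition.
\end{abstract}

{\bf 49K15; 49J52; 91B62}

\bigskip

Halkin \cite{Halkin} showed that the Pontryagin Maximum Principle (PMP), apart from the boundary condition at the right end, is necessary on an infinite horizon whatever the behaviour of the data at infinity. One normalizes the multipliers of shortened problems at time zero and passes to the limit. Seierstad \cite{norv} used such limits to obtain the missing boundary condition. Khlopin \cite{K} proved, with no asymptotic assumptions, that every weakly uniformly overtaking optimal process has a co-state arc that is a limit of arcs vanishing at large times. This \emph{limiting} arc generalizes the Aseev--Kryazhimskii formula \cite{kr_as}; weaker optimality criteria are treated in \cite{K2}.

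These results do not cover pointwise state constraints, although models of growth and resource extraction usually contain them. With a constraint, the adjoint equation involves a measure, and its solution is no longer controlled by its initial value. The state-constrained maximum principles of Tauchnitz \cite{T1,T2} rest on summability assumptions on the half-line. That of Basco, Cannarsa and Frankowska \cite{BCF} rests on Lipschitz continuity of the value function, which they derive from an inward pointing condition and sufficiently strong discounting. This leaves the question of whether, without such assumptions, there is a nontrivial co-state arc at all.

We show that there may be none (Theorem~\ref{fail}). This happens in Soner's standard setting \cite{Soner}: an autonomous discounted problem on a compact smooth domain, with an inward pointing velocity at every boundary point. The data are $C^\infty$, the initial state is interior, and the optimal process is unique. Nothing is required of the multipliers at infinity, so a different transversality condition would not help.

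We then give a replacement (Theorem~\ref{main}). The multipliers of shortened problems may have incomparable sizes at different times, but for one smooth regular constraint their \emph{directions} have uniformly bounded variation on bounded intervals. The limit of these directions never vanishes and satisfies the maximum condition. Outside two closed sets of contact times, which we call births and deaths, it solves the usual adjoint equation up to a positive factor. This extends Halkin's theorem, and the existence of a limiting co-state arc, to such constraints with no controllability and no asymptotic hypotheses.

It follows that the classical PMP can fail in only one way, through births at arbitrarily large times (Corollary~\ref{alt}). In dimension one it does not fail, while in dimension two, with time-dependent data, it does. For any finite number of constraints, it holds if they can be \emph{violated} to first order at each sufficiently late contact time, with no uniformity in time (Proposition~\ref{several}).

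Limiting co-state arcs, and the measurement of control perturbations with a weight, are taken from \cite{norv,K}. Reduction to finitely many needle variations is a classical device; see, e.g., \cite{AV}. Conditions on boundary velocities that keep multipliers from vanishing come from the finite-horizon theory of nondegeneracy \cite{AA,FV}. To our knowledge, the counterexample, the projective form of the PMP, and the estimate behind it (Appendix~A) are new.

\section{Problem statement and definitions}

Put $\T=[0,\infty)$ and $\X=\R^m$. All norms are Euclidean, and subscripts $x$, $t$ denote partial derivatives. The problem is
\begin{subequations}\label{prob}
\begin{gather}
\text{Minimize } l(b)+\int_0^\infty f_0(x,u,t)\,dt\\
\text{subject to } \dot x=f(x,u,t),\quad u\in U(t),\quad x(0)=b\in\C,\\
h(x(t),t)\le 0\qquad\forall t\in\T.\label{constr}
\end{gather}
\end{subequations}
Let $\UU$ be the set of measurable, locally bounded functions $u$ with $u(t)\in U(t)$ a.e. The standing assumptions are these:
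\begin{itemize}
\item $\C$ is closed and $l$ is locally Lipschitz continuous;
\item the sets $U(t)$ are closed subsets of a Euclidean space, and the graph of $U$ is Borel;
\item $f$ and $f_0$ are Borel in $t$, continuous in $(x,u)$, and continuously differentiable in $x$; they and their derivatives in $x$ are bounded on bounded sets;
\item for each $u\in\UU$, $\|f(x,u(t),t)\|\le c_u(t)(1+\|x\|)$ with a locally summable $c_u$;
\item $h$ is a scalar function with locally Lipschitz continuous first derivatives, and $h_x\ne0$ wherever $h=0$.
\end{itemize}
None of them restricts the data as $t\to\infty$.

A pair $(b,u)\in\C\times\UU$ generates a trajectory $x(b,u;\cdot)$ on $\T$ and the costs
\[J(b,u;T)=\int_0^Tf_0\big(x(b,u;t),u(t),t\big)\,dt.\]
The pair is \emph{feasible on} $[0,T]$ if its trajectory satisfies \eqref{constr} there. It is an \emph{admissible process} if this holds for all $T$.

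\begin{definition}
An admissible process $(b^*,u^*)$ with trajectory $x^*$ is \emph{finitely optimal} if, for every $T$, it minimizes $l(b)+J(b,u;T)$ among the pairs that are feasible on $[0,T]$ and satisfy $x(b,u;T)=x^*(T)$.
\end{definition}

\begin{definition}
Let $\tau=(\tau_n)$ increase to infinity. An admissible process $(b^*,u^*)$ is \emph{uniformly $\tau$-overtaking optimal} if
\begin{equation}\label{gap}
l(b^*)+J(b^*,u^*;\tau_n)-\inf\big(l(b)+J(b,u;\tau_n)\big)\to0\quad\text{as }n\to\infty,
\end{equation}
where the infimum is over admissible processes. It is \emph{weakly uniformly overtaking optimal} if this holds for some $\tau$.
\end{definition}

A feasible pair that ends at $x^*(T)$ can be continued by $u^*$. Hence \eqref{gap} implies finite optimality, and so does overtaking or weakly overtaking optimality. From now on $(b^*,u^*)$ is a fixed admissible process and $x^*$ is its trajectory.

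\section{PMP relations}

We write $\partial_L$ and $N_L^{\C}$ for the limiting subdifferential and the limiting normal cone \cite[Ch.~4]{vinter}. Let
\[H(x,u,\psi,\lambda,t)=\psi f(x,u,t)-\lambda f_0(x,u,t).\]
The set of \emph{contact times} is $\Gamma=\{t\,|\,h(x^*(t),t)=0\}$. In the space $\X\times\R$ of pairs $(\psi,\lambda)$, put
\[g(t)=\big(h_x(x^*(t),t),0\big),\qquad \n(t)=g(t)/\|g(t)\|.\]
The vector $\n(t)$ is defined near $\Gamma$. For any function on $\T$, the left limit at zero means its value at zero.

Let $I$ be an interval that is open relative to $\T$. A \emph{triple on} $I$ consists of a function $\psi:I\to\X$ of locally bounded variation, a number $\lambda\ge0$, and a nonnegative locally finite measure $\mu$ on $I$ concentrated on $\Gamma$. The PMP relations are
\begin{subequations}\label{pmp}
\begin{gather}
d\psi=-H_x\big(x^*(t),u^*(t),\psi(t),\lambda,t\big)\,dt+h_x(x^*(t),t)\,d\mu,\label{adj}\\
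H\big(x^*(t),u^*(t),\psi(t),\lambda,t\big)=\max_{v\in U(t)}H\big(x^*(t),v,\psi(t),\lambda,t\big)\quad\text{a.e.},\label{max}\\
\psi(0)\in\lambda\,\partial_Ll(b^*)+N_L^{\C}(b^*).\label{trans}
\end{gather}
\end{subequations}
Equation \eqref{adj} means that $\psi(t+)-\psi(s-)$ is the integral of the right-hand side over $[s,t]$, for every $[s,t]\subset I$. We say that the \emph{classical PMP} holds if some triple on $\T$ with $\lambda+\|\psi(0)\|+\mu(\T)>0$ satisfies \eqref{pmp}. The value $\mu(\T)=\infty$ is allowed.

\begin{theorem}\label{fail}
For every $\rho>0$ there is a problem \eqref{prob} with $m=5$ and $C^\infty$ data $f(x,u)$, $f_0=e^{-\rho t}L(x,u)$, $h(x)$, $l=0$, such that:
\begin{itemize}
\item $U$ is constant, compact and convex, the set $\{h\le0\}$ is compact, and $\C=\{b^*\}$ with $h(b^*)<0$;
\item $\min_{v\in U}h_x(x)f(x,v)<0$ whenever $h(x)=0$;
\item the optimal process is unique, and it is uniformly $\tau$-overtaking optimal for every $\tau$;
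\item along this process, \eqref{adj}--\eqref{max} have only the zero solution on $\T$.
\end{itemize}
If $f$, $L$, $h$ may depend on time, the classical PMP fails already for $m=2$.
\end{theorem}

The problem is constructed in Subsect.~\ref{ex}. We now describe what remains true. Let $P=(\psi^*,\lambda^*)$ be a function of locally bounded variation from $\T$ to the unit sphere of $\X\times\R$, with $\lambda^*\ge0$. Its sets of \emph{birth times} and \emph{death times} are
\[Z^+=\{t\in\Gamma\,|\,P(t+)=\n(t)\},\qquad Z^-=\{t\in\Gamma\,|\,P(t-)=-\n(t)\}.\]

\begin{definition}\label{proj}
The function $P$ is a \emph{projective co-state arc} if:
\begin{description}
\item[a)] $Z^+$ and $Z^-$ are closed, and on each connected component of $\T\setminus(Z^+\cup Z^-)$ there is a triple $(\psi,\lambda,\mu)$ that satisfies \eqref{adj}, has $\|(\psi(t),\lambda)\|$ locally bounded away from zero, and gives $P(t)=(\psi(t),\lambda)/\|(\psi(t),\lambda)\|$;
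\item[b)] the pair $(\psi^*(t),\lambda^*(t))$ satisfies \eqref{max} for almost all $t\in\T$;
\item[c)] the pair $(\psi^*(0),\lambda^*(0))$ satisfies \eqref{trans}.
\end{description}
\end{definition}

At a birth time the multiplier may be replaced by a new one that starts along the outer normal. At a death time it is absorbed by the constraint and may be followed by any other. If there are no such times, $P$ is a classical multiplier, normalized at every instant.

To state the boundary condition at infinity, fix a Borel weight $\omega(u,t)\ge1$ that is bounded on bounded sets. It may grow arbitrarily fast.

\begin{definition}\label{lim}
A sequence of arcs $\psi_j$ is \emph{$\tau$-approximating} if there are a subsequence $(\theta_j)$ of $\tau$, times $T_j\ge\theta_j$, pairs $(b_j,u_j)\in\C\times\UU$ with trajectories $x_j$, and continuous functions $\varrho_j\ge0$ such that, on $[0,T_j]$,
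\begin{subequations}
\begin{gather}
\dot\psi_j=-H_x\big(x_j,u_j,\psi_j,1_{[0,\theta_j]}(t),t\big)+\varrho_j\,h_x(x_j,t),\label{adjj}\\
h(x_j(t),t)\le1/j,\qquad \varrho_j(t)\,h(x_j(t),t)\ge0,\label{slack}\\
\psi_j(T_j)=0,\label{end}
\end{gather}
and, as $j\to\infty$,
\begin{equation}\label{conv}
b_j\to b^*,\quad\int_{\{u_j\ne u^*\}}\!\omega(u_j(t),t)\,dt\to0,\quad J(b_j,u_j;\theta_j)-J(b^*,u^*;\theta_j)\to0.
\end{equation}
\end{subequations}
A projective co-state arc is \emph{$\tau$-limiting} if it is the pointwise limit of $(\psi_j(t),1)/\|(\psi_j(t),1)\|$ for such a sequence.
\end{definition}

Without a constraint, sequences of this kind occur in the proof of the main theorem of \cite{K}. A further step there replaces $u_j$ by $u^*$; we do not make that step.

\begin{theorem}\label{main}
Under the assumptions of Section~1, every finitely optimal process of problem \eqref{prob} has a projective co-state arc.

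If the process is uniformly $\tau$-overtaking optimal, this arc can be chosen $\tau$-limiting. If, moreover, every pair feasible on a bounded interval $[0,T]$ can be continued from $T$ to an admissible process, then one can take $T_j=\theta_j$.
\end{theorem}

The proof is in Section~\ref{doc}. We penalize the constraint on a compact family of needle variations, which gives multipliers $(\psi_j,1)$ that vanish nowhere. The penalty moves their directions straight towards the outer normal, and all other terms move them at a bounded speed. So the directions have bounded variation, and Helly's theorem gives the limit.

\begin{remark}
Definition~\ref{lim} is explicit in the linear case. Let $f_x$, $(f_0)_x$, $h_x$ depend only on $t$, let $\dot A=f_xA$ with $A(0)$ the identity, and let $\int_0^\infty(f_0)_xA\,ds$ converge. Integrating the derivative of $\psi_jA$ over $[t,T_j]$ shows that a $\tau$-limiting arc satisfies
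\[-\psi^*(t)A(t)-\lambda^*(t)\int_t^\infty(f_0)_xA\,ds\in\operatorname{cl\,cone}\{h_x(s)A(s)\,|\,s\ge t\}\quad\forall t\in\T,\]
where cone denotes the convex conic hull. With zero on the right, this is the Aseev--Kryazhimskii formula.
\end{remark}

\begin{remark}
On a boundary arc where $h_xf$ does not depend on the control, $\pm\n(t)$ satisfies \eqref{max} trivially, and Theorem~\ref{main} does not restrict the control there.
\end{remark}

\section{Classical multipliers as corollaries of Theorem~\ref{main}}

\subsection{Births and deaths}

In this subsection $(b^*,u^*)$ is finitely optimal and $P$ is its projective co-state arc. The propositions are proved in Section~\ref{manydoc}.

\begin{proposition}\label{ext}
Let $(\psi,\lambda,\mu)$ be the triple from Definition~\ref{proj} on a component with endpoints $\sigma_0<\sigma_1\le\infty$. If $\sigma_0\in Z^+$, then $\lambda=0$, and the extension of the triple by zero to the left of $\sigma_0$ satisfies \eqref{adj}--\eqref{max} once a suitable atom (possibly zero) at $\sigma_0$ is added to $\mu$. If $\sigma_1\in Z^-$, the same holds to the right of $\sigma_1$.
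\end{proposition}

\begin{corollary}\label{alt}
If the classical PMP fails, then $Z^-$ is empty, $Z^+$ is unbounded, and $\lambda^*(t+)=0$ for all $t\ge\min Z^+$.
\end{corollary}

\begin{proof}
Put $\sigma_1=\min Z^-$, or $\sigma_1=\infty$ if $Z^-$ is empty. If $\sigma_1=0$, then $-h_x(b^*,0)\in N_L^{\C}(b^*)$. The classical PMP then holds with $\lambda=0$, $\psi(0)=-h_x(b^*,0)$, $\psi=0$ afterwards, and $\mu$ the unit atom at zero.

If $0<\sigma_1<\infty$, there are no births just before $\sigma_1$, because $P$ is close to $-\n$ there. So $Z^+\cap[0,\sigma_1)$ is compact, unless $Z^-$ is empty and $Z^+$ is unbounded. When it is compact, the component ending at $\sigma_1$ either contains zero or starts at a birth time. Proposition~\ref{ext} extends its triple to a nonzero solution on $\T$. Condition \eqref{trans} follows from c) in the first case and from $\psi(0)=0$, $\lambda=0$ in the second.

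This proves the first two claims. Now $\lambda^*(t+)=0$ on $Z^+$ by definition, and on each later component by Proposition~\ref{ext}.
\end{proof}

\begin{corollary}
If $m=1$, every finitely optimal process of problem \eqref{prob} satisfies the classical PMP.
\end{corollary}

\begin{proof}
Suppose not, and put $\sigma_0=\min Z^+$. For $t\ge\sigma_0$ we have $P(t+)=(\pm1,0)$, with finitely many changes of sign on bounded intervals. A change of sign at a birth time $t$ gives $P(t-)=-\n(t)$. At any other time it must come from an atom of $\mu$ in \eqref{adj}, which again forces $t\in\Gamma$ and $P(t-)=-\n(t)$. Since $Z^-$ is empty, the sign never changes.

Take $\lambda=0$, let $\mu$ be the unit atom at $\sigma_0$, and solve \eqref{adj} with $\psi(0)=0$. After $\sigma_0$ the solution has the sign of $\psi^*$ almost everywhere, so it satisfies \eqref{max}. This is a contradiction.
\end{proof}

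Births and deaths can be excluded by looking at the velocities at a single point.

\begin{proposition}\label{vel}
Let $U(t)\equiv U$, let $f$ be continuous, and put
\[\dot h(t,v)=h_t(x^*(t),t)+h_x(x^*(t),t)f(x^*(t),v,t).\]
If $t\in Z^+$, then $\dot h(t,v)\le0$ for all $v\in U$. If $t\in Z^-$ and $t>0$, then $\dot h(t,v)\ge0$ for all $v\in U$.

In particular, if $h(b^*,0)<0$ and $\dot h(t,\cdot)$ takes both signs for each $t\in\Gamma$, then $P$ is the direction of a classical multiplier with $(\psi(t),\lambda)\ne0$ for all $t$.
\end{proposition}

So an inward velocity excludes deaths, which do not obstruct the classical PMP. Births are excluded by an outward velocity.

\subsection{Example}\label{ex}

Here we prove Theorem~\ref{fail}. Multiplying $f$ by a constant rescales time, so we may take $\rho=1/4$.

The state is $x=(y,s)\in\R^2\times\R^3$. One may think of $y_1,y_2$ as two debts that grow at unit rate; a small debt is profitable and a large one is costly. In alternate seasons, an amount $z$ of one debt can be repaid by adding $z^{1+\eps}$ to the other. To first order this is free, which excludes multipliers. But $\eps$ decays in time, so every nonzero debt eventually becomes large. The variable $s$ generates the seasons and $\eps$.

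Let $\varphi(a)=e^{-1/a}$ for $a>0$ and $\varphi(a)=0$ otherwise. Choose $C^\infty$ functions as follows:
\begin{itemize}
\item $\nu:\R\to\R^2$ is a unit vector with nonnegative components, equal to $(0,1)$ on $[\frac12,\infty)$ and to $(1,0)$ on $(-\infty,-\frac12]$;
\item $c:\R^3\to\R$ equals $1+\varphi(s_3-\frac12)$ for $\|s\|\le2$, is positive for $\|s\|\le3$, and equals $16-\|s\|^2$ for $\|s\|\ge3$;
\item $\chi:\R^2\to[0,1]$ equals $0$ for $\|y\|\le\frac14$ and $1$ for $\|y\|\ge\frac12$.
\end{itemize}
Put
\[h(x)=\|y-\nu(s_1)\|^2-c(s),\qquad G(x)=(1-\chi(y))\,(\nu(s_1),0)-\chi(y)\,h_x(x).\]
The set $\{h\le0\}$ is compact. If $h(x)=0$, then either $y\ne\nu(s_1)$, or $y=\nu(s_1)$ and $\|s\|=4$; in both cases $h_x\ne0$. For $\|y\|\le\frac12$ we have $h_x\cdot(\nu,0)=2(y\cdot\nu-1)\le-1$. Hence $h_x\cdot G<0$ on $\{h=0\}$.

The control is $u=(v,w,r)\in U=[0,1]\times[0,W]\times\{r\in\R^5\,|\,\|r\|\le1\}$. With $a_1=\varphi(s_1-\frac12)$ and $a_2=\varphi(-s_1-\frac12)$, define
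\begin{subequations}\label{exa}
\begin{gather}
f(x,u)=\begin{pmatrix}
y_1-a_1\varphi(v)+a_2\varphi(v)^{1+s_3^4}\\
y_2-a_2\varphi(v)+a_1\varphi(v)^{1+s_3^4}\\
s_2\\ -s_1\\ -s_3
\end{pmatrix}+w\,G(x)+\varphi(s_3-\tfrac12)\,r,\\
L(x,u)=M\|y\|^2-\varphi(\tfrac12-s_3)(y_1+y_2)+\varphi(v)^2+w^2+\|r\|^2,\\
b^*=(0,0,0,1,1).
\end{gather}
\end{subequations}
These data are $C^\infty$, since $\varphi(v)^{1+s_3^4}=\varphi\big(v/(1+s_3^4)\big)$, and $f$ grows at most linearly in $x$. Fix $W$ so large that the control $(0,W,0)$ gives $h_xf<0$ on $\{h=0\}$.

The control $u^*\equiv0$ generates $x^*(t)=(0,0,\sin t,\cos t,e^{-t})$. This process is admissible and has zero cost, and $\Gamma=[\ln2,\infty)$. In Appendix~B we prove

\begin{lemma}\label{opt}
If $M$ is large enough, every other admissible process of \eqref{exa} has $\int_0^\infty e^{-t/4}L\,dt>0$.
\end{lemma}

Since $L$ is bounded on $\{h\le0\}\times U$, the costs converge uniformly, and \eqref{gap} holds for every $\tau$.

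Let $(\psi,\lambda,\mu)$ satisfy \eqref{adj}--\eqref{max} on $\T$. For $t<\ln2$, maximization in $r$ gives $\psi(t)=0$ a.e.; as $0\notin\Gamma$, also $\psi(0)=0$. Then \eqref{adj} gives, for $i=1,2$,
\begin{equation}\label{mono}
e^t\psi_i(t+)=-\lambda\int_0^te^{3\sigma/4}\varphi(\tfrac12-e^{-\sigma})\,d\sigma-2\int_{[0,t]}e^\sigma\nu_i(\sin\sigma)\,d\mu(\sigma).
\end{equation}
So $e^t\psi_i(t+)$ is nonpositive and nonincreasing.

For almost all $t$ with $\sin t>\frac12$, condition \eqref{max} with the controls $(v,0,0)$ and $z=\varphi(v)$ gives
\[a_1\big(-\psi_1(t)z+\psi_2(t)z^{1+e^{-4t}}\big)\le\lambda e^{-t/4}z^2\qquad\forall z\in(0,1/e].\]
Dividing by $z$ and letting $z\to0$, we get $\psi_1(t)\ge0$. Likewise $\psi_2(t)\ge0$ for almost all $t$ with $\sin t<-\frac12$. Such times are arbitrarily large, so \eqref{mono} vanishes identically for $i=1,2$. Since $\nu_1+\nu_2\ge1$, we obtain $\lambda=0$ and $\mu=0$. Now \eqref{adj} is a homogeneous linear equation with $\psi(0)=0$, so the triple is zero.

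For $m=2$, substitute $s=(\sin t,\cos t,e^{-t})$ into the data, keep the first two components of $f$, and let $r$ range over the unit disc. The argument above and the proof of Lemma~\ref{opt} apply unchanged. Theorem~\ref{fail} is proved.

In this example, a projective co-state arc is given by $P=(0,1)$ on $[0,\ln2]$ and $P=\n$ afterwards. Every contact time is a birth time.

\subsection{Several constraints}

Replace \eqref{constr} by $h^q(x(t),t)\le0$, $q=1,\dots,d$, with continuously differentiable $h^q$. A triple now has one measure $\mu^q$ for each constraint, concentrated on its contact times. The last term of \eqref{adj} becomes $\sum_qh^q_x\,d\mu^q$, and Definition~\ref{lim} is changed in the same way. We do not extend Theorem~\ref{main} to this case, but its proof yields the classical PMP under an outward pointing condition.

\begin{proposition}\label{several}
Let $(b^*,u^*)$ be finitely optimal, and let $t_1>0$. Suppose that for each $t\ge t_1$ there are $u\in\UU$ and $\beta>0$ such that the inequalities
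\begin{equation}\label{out}
h^q_x(x^*(t),t)\big(f(x^*(s),u(s),s)-\dot x^*(s)\big)>\beta\quad\text{for all $q$ with }h^q(x^*(t),t)=0
\end{equation}
hold on a set of times $s$ that has positive measure in every interval $(t,t+\delta)$.

Then the classical PMP holds, with $\lambda+\|\psi(0)\|+\sum_q\mu^q([0,t_1])>0$. If the process is uniformly $\tau$-overtaking optimal, then $(\psi,\lambda)$ can be chosen as the pointwise limit of $(\psi_j,1)/N_j$, where $\psi_j$ is $\tau$-approximating and $N_j\ge1$ are constants.
\end{proposition}

\section{Proof of Theorem~\ref{main}}\label{doc}

\subsection{Step 1: Choosing the needle variations}

There are controls $u^i\in\UU$, $i\in\mathbb N$, whose values are dense in $U(t)$ for almost all $t$. To get them, take a Castaing representation of $U$ and, for each selection and each integer, replace the selection by $u^*$ where its norm exceeds that integer. Put
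\[\Delta_i(x,t)=(f,-f_0)(x,u^i(t),t)-(f,-f_0)(x,u^*(t),t)\in\X\times\R.\]
By continuity in $u$, condition b) is equivalent to $P(t)\cdot\Delta_i(x^*(t),t)\le0$ a.e.\ for all $i$.

A \emph{test set} for the index $i$ is a set $\{t\in I\,|\,\Delta_i(x^*(t),t)\in O\}$, where $I\subset\T$ is an open interval with rational endpoints and $O$ is an open ball with rational centre and radius. Let $(i_k,E_k)$, $k\in\mathbb N$, list all pairs of an index and one of its test sets of positive measure.

Fix $j$. Choose pairwise disjoint sets $E_k^j\subset E_k$, $k\le j$, of the same measure $\delta_j>0$. For $a\in[0,\delta_j]^j$, let $u_a$ equal $u^{i_k}$ on the initial part of $E_k^j$ of measure $a_k$, for each $k\le j$, and equal $u^*$ elsewhere. The trajectory $x_z=x(b,u_a;\cdot)$ and the costs depend continuously on $z=(b,a)$, uniformly on bounded time intervals. Define the matrix $B_z(t)$ by
\[(\psi,\lambda)B_z(t)=\big(-H_x(x_z(t),u_a(t),\psi,\lambda,t),\,0\big),\]
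and let $B$ be this matrix for $z^*=(b^*,0)$. By dominated convergence, there is a positive $\eps_j\le\min(\delta_j,1/j)$ such that
\begin{equation}\label{close}
\max_{[0,j]}\|x_z-x^*\|+\int_0^j\big(\|\dot x_z-\dot x^*\|+\|B_z-B\|\big)dt+\int_{\{u_a\ne u^*\}}\!\omega(u_a,t)\,dt\le\frac1j
\end{equation}
on the compact set $Q_j=\{z\in\C\times[0,\delta_j]^j\,|\,\|z-z^*\|\le\eps_j\}$.

\subsection{Step 2: Penalized problems}

Suppose first that the process is uniformly $\tau$-overtaking optimal. Choose a term $\theta_j$ of $\tau$, larger than $j$, $\theta_{j-1}$ and all points of $E_1,\dots,E_j$, for which the left-hand side of \eqref{gap} is less than $\eps_j^2/2$. Put
\[D(z)=l(b)+J(b,u_a;\theta_j)-l(b^*)-J(b^*,u^*;\theta_j).\]
The compact set $Q'=\{z\in Q_j\,|\,D(z)\le-\eps_j^2/2\}$ contains no admissible process. By compactness, there is $T_j\ge\theta_j$ such that
\[\Pi(z)=\int_0^{T_j}h_+^2(x_z(t),t)\,dt,\qquad h_+=\max(h,0),\]
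is positive on $Q'$. If feasible pairs can be continued, no point of $Q'$ is feasible on $[0,\theta_j]$, and we take $T_j=\theta_j$.

If the process is only finitely optimal, take any $T_j=\theta_j$ larger than $j$ and all points of $E_1,\dots,E_j$, and add $\|x_z(T_j)-x^*(T_j)\|^2$ to $\Pi$. Again $\Pi>0$ on $Q'$.

In both cases $\Pi$ is also positive on the compact set $Q''$ of those $z\in Q_j$ for which $\max_{[0,T_j]}h(x_z(t),t)\ge1/j$. Choose $K>0$ with $D+K\Pi>0$ on $Q'\cup Q''$, and let $z_j=(b_j,a^j)$ minimize
\[\Phi(z)=D(z)+K\Pi(z)+\|z-z^*\|^2\]
on $Q_j$. Since $\Phi(z_j)\le\Phi(z^*)=0$, we have $z_j\notin Q'\cup Q''$, and therefore
\begin{equation}\label{inner}
-\eps_j^2/2<D(z_j)\le0,\qquad\|z_j-z^*\|<\eps_j.
\end{equation}
Let $u_j,x_j,B_j$ correspond to $z_j$, and put $\varrho_j(t)=2Kh_+(x_j(t),t)$. Then \eqref{slack} and \eqref{conv} hold.

\subsection{Step 3: Necessary conditions for the penalized problems}

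Let $\psi_j$ solve \eqref{adjj} with the terminal condition \eqref{end}. In the finitely optimal case, use $\psi_j(T_j)=-2K(x_j(T_j)-x^*(T_j))$ instead. On $[0,\theta_j]$, the vector $p_j=(\psi_j,1)$ satisfies
\begin{equation}\label{pj}
\dot p_j=p_jB_j+\varrho_jg_j,\qquad g_j(t)=\big(h_x(x_j(t),t),0\big).
\end{equation}

Put $\widetilde H(x,u,t)=H(x,u,\psi_j(t),1_{[0,\theta_j]}(t),t)-Kh_+^2(x,t)$. Replace $z_j$ by $z=(b,a)$ and write $\xi=x_z-x_j$; then $\max_{[0,T_j]}\|\xi\|=O(\|z-z_j\|)$. Integration by parts shows that $J+K\Pi$ changes by
\[-\psi_j(0)\xi(0)-\int_0^{T_j}\big[\widetilde H(x_z,u_a,t)-\widetilde H(x_j,u_j,t)-\widetilde H_x(x_j,u_j,t)\xi\big]dt+O(\|z-z_j\|^2).\]
By dominated convergence, this equals
\begin{equation}\label{incr}
-\psi_j(0)(b-b_j)-\int_0^{T_j}\big[\widetilde H(x_j,u_a,t)-\widetilde H(x_j,u_j,t)\big]dt+o(\|z-z_j\|).
\end{equation}

By \eqref{inner}, $b_j$ is a local minimizer of $\Phi(\cdot,a^j)$ on $\C$. The sum rule for limiting subdifferentials gives
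\begin{equation}\label{transj}
\psi_j(0)\in\partial_Ll(b_j)+N_L^{\C}(b_j)+2(b_j-b^*).
\end{equation}
Also by \eqref{inner}, each $a^j_k$ can be increased by a small $\sigma>0$. This replaces $u^*$ by $u^{i_k}$ on a subset of $E_k$ of measure $\sigma$. By \eqref{incr} and minimality, the integral of $p_j\cdot\Delta_{i_k}(x_j,t)$ over that subset is at most $2\eps_j\sigma+o(\sigma)$. Hence for each $k\le j$ there is $t_{jk}\in E_k$ with
\begin{equation}\label{maxj}
p_j(t_{jk})\cdot\Delta_{i_k}\big(x_j(t_{jk}),t_{jk}\big)\le3/j.
\end{equation}

\subsection{Step 4: Passing to the limit}

Put $P_j=p_j/\|p_j\|$, and let $V_j(t)$ be the variation of $P_j$ on $[0,t]$. By \eqref{close} and \eqref{pj}, Lemma~\ref{sphere} of Appendix~A applies, so $\limsup_jV_j(t)<\infty$ for each $t$. By Helly's theorem we may assume that $P_j\to P$ and $V_j\to V$ pointwise on $\T$. The same lemma gives condition a) of Definition~\ref{proj}.

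Divide \eqref{transj} by $\|p_j(0)\|\ge1$. The map $\partial_Ll$ is locally bounded, and both it and $N_L^{\C}$ have closed graphs. So c) holds in the limit.

To prove b), fix $i$. Almost every $t>0$ is a continuity point of $V$ and lies in no test set of measure zero. Fix such a $t$ and a number $\eta>0$, and put $\Delta=\Delta_i(x^*(t),t)$. Choose a rational interval $(s,s')\ni t$ with $V(s')-V(s)<\eta$, and a rational ball of diameter less than $\eta$ containing $\Delta$. The corresponding test set contains $t$, so it is some $E_k$ with $i_k=i$. For large $j$,
\[\|P_j(t_{jk})-P(t)\|<2\eta,\qquad\|\Delta_i(x_j(t_{jk}),t_{jk})-\Delta\|<2\eta.\]
Dividing \eqref{maxj} by $\|p_j(t_{jk})\|\ge1$ and letting $j\to\infty$, we get $P(t)\cdot\Delta\le2\eta(1+\|\Delta\|)$. Since $\eta$ is arbitrary, b) follows.

In the uniformly $\tau$-overtaking case the sequence $\psi_j$ is $\tau$-approximating, so $P$ is $\tau$-limiting. Theorem~\ref{main} is proved.

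\section{Proofs of propositions}\label{manydoc}

\begin{proof}[Proof of Proposition~\ref{ext}]
Put $p=(\psi,\lambda)$, so that $dp=pB\,dt+g\,d\mu$. Let $\sigma_0\in Z^+$ and $\n_0=\n(\sigma_0)$. Since $P(t)\to\n_0$ as $t\downarrow\sigma_0$, there are $t_1>\sigma_0$ and $\beta>0$ such that $\n_0\cdot p(t-)\ge\|p(t-)\|/2$ and $\n_0\cdot g(t)\ge\beta$ on $(\sigma_0,t_1]$. Multiplying the equation by $\n_0$ and integrating, we get
\[\tfrac12\|p(t-)\|+\beta\mu([t,t_1])\le\|p(t_1+)\|+\int_t^{t_1}\|B\|\,\|p\|\,ds.\]
By Gronwall's inequality, $p$ is bounded and $\mu$ is finite on $(\sigma_0,t_1]$. Hence $p(\sigma_0+)$ exists, and it equals $\kappa g(\sigma_0)$ for some $\kappa\ge0$. In particular $\lambda=0$. The extension by zero, with an atom of mass $\kappa$ at $\sigma_0$, satisfies \eqref{adj}. Condition \eqref{max} follows from b) on the component and is trivial where $p=0$.

If $\sigma_1\in Z^-$, multiply by $-\n(\sigma_1)$ and integrate forward in time. The same estimate gives $p(\sigma_1-)=-\kappa g(\sigma_1)$ with $\kappa\ge0$, and an atom of mass $\kappa$ brings $p$ to zero.
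\end{proof}

\begin{proof}[Proof of Proposition~\ref{vel}]
Let $t\in Z^+$ and $v\in U$. As $s\downarrow t$ we have $P(s)\to\n(t)$, so b) gives
\[h_x(x^*(t),t)\big(f(x^*(s),v,s)-\dot x^*(s)\big)\le o(1)\quad\text{for a.a. }s.\]
Integrating over $[t,t+\delta]$, we obtain $0\ge h(x^*(t+\delta),t+\delta)\ge\delta\dot h(t,v)+o(\delta)$.

For $t\in Z^-$ with $t>0$, the reverse inequality holds as $s\uparrow t$. It gives $0\le-h(x^*(t-\delta),t-\delta)\le\delta\dot h(t,v)+o(\delta)$.

Under the last hypothesis $Z^+$ and $Z^-$ are therefore empty, and a) applies on the whole of $\T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{several}]
Repeat Steps 1--3 with $\sum_q(h^q_+)^2$ in place of $h_+^2$. We obtain \eqref{transj}, \eqref{maxj}, and $\dot p_j=p_jB_j+\sum_q\varrho^q_jg^q_j$. Put
\[M_j(t)=\int_0^t\sum_q\varrho_j^q\,ds,\qquad N_j=\|p_j(0)\|+M_j(t_1)\ge1.\]
Along a subsequence, $M_j/N_j$ converges pointwise to a nondecreasing function $M:\T\to[0,\infty]$. We claim that $M$ is finite.

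Otherwise $\bar t=\inf\{t\,|\,M(t)=\infty\}$ lies in $[t_1,\infty)$. Let $\delta>0$ be small. For large $j$, only the constraints active at $\bar t$ have nonzero $\varrho_j^q$ on $[\bar t-\delta,\bar t+\delta]$; in particular, some constraint is active. Let $S$ be the convex hull of the vectors $(h^q_x(x^*(\bar t),\bar t),0)$ of these constraints.

By \eqref{out} and the density of the values $u^i(s)$, there is a test set $E_k$, with closure in $(\bar t,\bar t+\delta)$, on which
\[\|\Delta_{i_k}(x^*(s),s)\|<R,\qquad \zeta\cdot\Delta_{i_k}(x^*(s),s)>\beta\quad\forall\zeta\in S.\]
Here $R$ and $\beta$ do not depend on $\delta$. Put $R_j=M_j(t_{jk})-M_j(\bar t-\delta)$. Then $R_j/N_j\to\infty$, while $p_j(\bar t-\delta)=O(N_j)$ by Gronwall's inequality. By the Cauchy formula and \eqref{close},
\[\limsup_{j\to\infty}\operatorname{dist}\big(p_j(t_{jk})/R_j,\,S\big)\le\eta(\delta),\]
where $\eta(\delta)\to0$ as $\delta\to0$. If $R\eta(\delta)<\beta$, the left-hand side of \eqref{maxj} tends to $+\infty$, which is impossible. The claim follows.

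Thus the functions $p_j/N_j$ are uniformly bounded, with uniformly bounded variation, on bounded intervals. Along a subsequence they converge pointwise to some $(\psi,\lambda)$, and the measures $\varrho^q_j\,dt/N_j$ converge weakly$^*$ to measures $\mu^q$ concentrated on the contact times. The limit satisfies \eqref{adj}, as at the end of Appendix~A, and
\[\|(\psi(0),\lambda)\|+\sum_q\mu^q([0,t_1])\ge1.\]
The argument of Step 4, applied to $p_j/N_j$ in place of $P_j$, gives \eqref{max} and \eqref{trans}.
\end{proof}

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: the adjoint equation on the sphere}

\begin{lemma}\label{sphere}
Let $x_j\to x^*$ locally uniformly, and let $\dot x_j\to\dot x^*$ and $B_j\to B$ in $L^1_{loc}$. Let $p_j=(\psi_j,1)$ satisfy \eqref{pj} on $[0,j]$, where $\varrho_j\ge0$ is continuous and vanishes wherever $h(x_j(t),t)<0$.

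Then the variations of $P_j=p_j/\|p_j\|$ on any bounded interval stay bounded as $j\to\infty$. Every pointwise limit $P$ of a subsequence satisfies condition a) of Definition~\ref{proj}.
\end{lemma}

\begin{proof}
Near a time outside $\Gamma$ we have $\varrho_j=0$ for large $j$, and the derivatives of $P_j$ and $\ln\|p_j\|$ are bounded by $\|B_j\|$.

Let $t_0\in\Gamma$, and let $I$ be a compact interval, a neighbourhood of $t_0$ in $\T$, on which $g\ne0$. For large $j$, define on $I$
\[\n_j=g_j/\|g_j\|,\qquad k_j=\varrho_j\|g_j\|/\|p_j\|,\qquad c_j=\|B_j\|+\|\dot\n_j\|.\]
Since $h_x$ is locally Lipschitz continuous and $B$, $\dot x^*$ are locally bounded, there is a constant $C$ with
\begin{equation}\label{cj}
\limsup_{j\to\infty}\int_s^tc_j\,d\sigma\le C(t-s)\qquad\forall[s,t]\subset I.
\end{equation}
Let $\alpha_j\in[0,\pi]$ be the angle between $P_j$ and $\n_j$; it is absolutely continuous. Writing $\perp$ for the component orthogonal to $P_j$, we get from \eqref{pj}
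\begin{equation}\label{polar}
\dot P_j=(P_jB_j)^\perp+k_j\n_j^\perp,\qquad\Big|\frac d{dt}\ln\|p_j\|\Big|\le\|B_j\|+k_j.
\end{equation}
Here $\|\n_j^\perp\|=\sin\alpha_j$. Differentiating $\cos\alpha_j=P_j\cdot\n_j$ and using $\dot\n_j\cdot\n_j=0$, we find $-\dot\alpha_j\sin\alpha_j\ge k_j\sin^2\alpha_j-c_j\sin\alpha_j$. Moreover, $\dot\alpha_j=0$ almost everywhere on the set where $\sin\alpha_j=0$. Therefore
\begin{equation}\label{angle}
\dot\alpha_j\le c_j-k_j\sin\alpha_j\quad\text{a.e. on }I.
\end{equation}
Integrating and using \eqref{polar}, we obtain
\begin{equation}\label{var}
\int_Ik_j\sin\alpha_j\,dt\le\pi+\int_Ic_j\,dt,\qquad\int_I\|\dot P_j\|\,dt\le\pi+2\int_Ic_j\,dt.
\end{equation}
A finite covering gives the first claim.

Now let $P_j\to P$, and let $\alpha=\lim\alpha_j$ be the angle between $P$ and $\n$ on $I$. By \eqref{cj} and \eqref{angle}, $\alpha(t)-Ct$ is nonincreasing. So $\alpha(t+)$ is lower semicontinuous and $\alpha(t-)$ is upper semicontinuous. Within the closed set $\Gamma$, the sets $Z^+$ and $Z^-$ are given by $\alpha(t+)=0$ and $\alpha(t-)=\pi$; hence they are closed.

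Suppose that $t_0\in\Gamma$ lies in neither set, so that $\alpha(t_0+)>0$ and $\alpha(t_0-)<\pi$. Take $s<t_0<t$ close to $t_0$, with $s=0$ if $t_0=0$. By \eqref{angle},
\[\alpha_j(t)-\int_s^tc_j\le\alpha_j(\sigma)\le\alpha_j(s)+\int_s^tc_j\qquad\forall\sigma\in[s,t].\]
Thus, for large $j$, $\sin\alpha_j$ is bounded away from zero on $[s,t]$. By \eqref{var}, the integrals $\int_s^tk_j$ are bounded.

Let $I'$ be a component of $\T\setminus(Z^+\cup Z^-)$. Fix $t_1\in I'$ and put
\[\hat p_j=p_j/\|p_j(t_1)\|,\qquad d\mu_j=\varrho_j\,dt/\|p_j(t_1)\|.\]
On each compact subinterval of $I'$, the variations of $\ln\|p_j\|$ are bounded, by \eqref{polar} and a finite covering. So $\|\hat p_j\|$ lies between two positive constants there, and the masses of $\mu_j$ and the variations of $\hat p_j$ are bounded.

Along a subsequence, $\hat p_j$ converges pointwise on $I'$ to some $p=(\psi,\lambda)$, where $\lambda\ge0$ is constant and $p/\|p\|=P$. Also $\mu_j$ converges weakly$^*$ to a measure $\mu$ concentrated on $\Gamma$. Suppose that $s<t$ are not atoms of $\mu$, or that $s=0$ and $t$ is not an atom. Then \eqref{pj} gives in the limit
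\[p(t)-p(s)=\int_s^tpB\,d\sigma+\int_{[s,t]}g\,d\mu.\]
Taking one-sided limits, we obtain \eqref{adj}.
\end{proof}

\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section*{Appendix B: proof of Lemma~\ref{opt} for the example}

Consider an admissible process of \eqref{exa}. Let $T$ be the first time at which $\|y\|=\frac14$, with $T=\infty$ if there is none. On $[0,T)$ we have $G=(\nu,0)$. Let $t_0$ be the smaller of $T$ and the first time at which $s_3=\frac12$.

On $[0,t_0)$ we have $\dot s_3\le-s_3+\varphi(s_3-\frac12)\le-\frac12$, so $t_0\le1$. During this time $(s_1^2+s_2^2)^{1/2}$ moves from $1$ by at most $\varphi(\frac12)<\frac14$. On $[t_0,T)$ the control $r$ does not act: $(s_1,s_2)$ rotates uniformly and $s_3=\frac12e^{t_0-t}$. There $c(s)=1$, and the constraint gives
\begin{equation}\label{half}
\nu(s_1)\cdot y\ge\|y\|^2/2\ge0.
\end{equation}

We claim that
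\begin{equation}\label{escape}
\|y(t)\|\le e^2e^{-(T-t)/2}\qquad\forall t\in[t_0,T),
\end{equation}
where the right-hand side is zero if $T=\infty$.

Call a \emph{season} a maximal subinterval of $[t_0,T)$ on which $|s_1|>\frac12$. Seasons are shorter than $\pi$ and recur at intervals of $\pi$. Outside the seasons $\dot y=y+w\nu$, so by \eqref{half} the function $e^{-t}\|y(t)\|$ is nondecreasing.

Let $[t',t'']$ lie in the closure of a season with $s_1>\frac12$; the other case is symmetric. There $\nu=(0,1)$, and $y_2\ge0$ by \eqref{half}. Put
\[\eps=s_3^4(t')\le\tfrac1{16},\qquad A=\int_{t'}^{t''}e^{t'-t}a_1\varphi(v)\,dt.\]
Since $a_1\le\varphi(\frac34)<1/\pi$, the measure $e^{t'-t}a_1\,dt$ has mass at most one on $[t',t'']$. Also $\varphi(v)\le1$ and $s_3^4\le\eps$ there. H\"older's inequality now gives
\[e^{t'-t''}y_1(t'')=y_1(t')-A,\qquad e^{t'-t''}y_2(t'')\ge y_2(t')+A^{1+\eps}.\]
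If $A\le\|y(t')\|/2$, then $e^{t'-t''}\|y(t'')\|\ge\|y(t')\|-A\ge\|y(t')\|/2$. Otherwise we use the second component alone. In both cases
\begin{equation}\label{season}
\|y(t'')\|\ge e^{t''-t'}\big(\|y(t')\|/2\big)^{1+\eps}.
\end{equation}

Suppose that $y(t)\ne0$ for some $t\in[t_0,T)$. Then $y\ne0$ on $[t,T)$, and $\ell=-\ln\|y\|$ is positive there. Outside the seasons $\dot\ell\le-1$. Within a season, \eqref{season} and $(1+\eps)\ln2<1$ give
\[\ell(t'')\le\ell(t')-(t''-t')+1+\eps\,\ell(t').\]
An interval $[t,\sigma]\subset[t,T)$ meets at most $2+(\sigma-t)/\pi$ seasons. The corresponding numbers $\eps$ have sum at most $\frac1{16}\big(1+\sum_{k\ge0}e^{-4\pi k}\big)<\frac14$. Since $1-1/\pi>\frac23$, we obtain
\[\ell(\sigma)\le\ell(t)+2-\tfrac23(\sigma-t)+\tfrac14\max_{[t,\sigma]}\ell.\]
Applied at a point where the maximum is attained, this gives $\max_{[t,\sigma]}\ell\le\frac43(\ell(t)+2)$. Hence
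\[0<\ell(\sigma)\le\tfrac43(\ell(t)+2)-\tfrac23(\sigma-t)\qquad\forall\sigma\in[t,T).\]
So $T-t\le2(\ell(t)+2)$, which proves \eqref{escape}.

The only term of $L$ that can be negative is $-\varphi(\frac12-s_3)(y_1+y_2)$. It vanishes on $[0,t_0)$ and is at least $-2\|y\|$ everywhere.

If $T=\infty$, this term vanishes identically by \eqref{escape}. The cost is then positive unless $v$, $w$, $r$ vanish almost everywhere, that is, unless $u=u^*$.

If $T<\infty$, let $Y$ be the maximum of $\|y\|$ on $\{h\le0\}$. The discounted integral of this term is at least
\[-2e^2\int_0^Te^{-t/4}e^{-(T-t)/2}\,dt-2Y\int_T^\infty e^{-t/4}\,dt\ge-8(e^2+Y)\,e^{-T/4}.\]
Since $f$ is bounded on $\{h\le0\}\times U$, there is $\delta>0$, independent of the process and of $M$, such that $\|y\|\ge\frac18$ on $[T,T+\delta]$. The cost is therefore at least
\[e^{-T/4}\Big(\frac{M\delta e^{-\delta/4}}{64}-8(e^2+Y)\Big),\]
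which is positive for large $M$. Lemma~\ref{opt} is proved.

\end{document}
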